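# Near-Optimal Deterministic Sensor Scheduling in Polynomial Time for Well-Conditioned Linear Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ independent discrete-time linear Gaussian targets that share one sensor, and seek the order of observations that minimizes the largest long-run average Kalman error. We give a polynomial-time approximation scheme under three restrictions. The state dimension is bounded. The targets are uniformly well conditioned, so that a fixed number of consecutive measurements brings the error down to the level of the process noise. The product of the spectral radii exceeding one is bounded.

For fixed bounds and fixed $\varepsilon>0$, a deterministic algorithm computes the optimal cost within a factor $1+\varepsilon$, and a Las Vegas algorithm returns a $(1+\varepsilon)$-optimal periodic schedule of period $O(N)$. The dynamics may be vector-valued, oscillatory, singular or unstable, and the targets may carry arbitrary weights. Unless P = NP, there is no fully polynomial scheme even for scalar random walks, and no constant-factor approximation once the bound on the spectral radii is dropped.

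## 1. Introduction

A sensor that can observe only one of $N$ targets in each time slot must choose a visiting order. Li and Elia [1] ask for the order that minimizes the largest average error covariance. Having no exact method other than exhaustive search, they draw the observed target independently in each slot and optimize a Riccati upper bound. They then convert the optimal probabilities into a periodic sequence by a heuristic. In this paper we approximate the deterministic optimum itself.

The difficulty is that the error of a vector target depends on the whole pattern of its measurement times. Neither the frequency of its visits nor the time since the last visit determines it. Changing a sampling period by one slot can make a finite cost infinite (Section 6).

### 1.1 Related Work and Contributions

Stochastic schedules [1,2] are analyzed through the modified Riccati equation of [3]. They can lose a factor approaching two even on identical random walks. In continuous time, Le Ny, Feron and Dahleh [4] give a convex relaxation that becomes tight under arbitrarily fast switching, which is unavailable here. Zhao et al. [5] show that periodic schedules approach the optimal average cost, but give neither a polynomial bound on the period nor an efficient algorithm. Han et al. [6] treat sensors that transmit local estimates, so that the error depends only on the age of the last transmission. Their exact method uses exponentially many states. Dance and Silander [7] prove indexability for scalar Kalman filters.

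Approximation schemes are known for data broadcast [8], recharging bandits [9] and pinwheel scheduling [10]. We borrow from these works the division of tasks into three classes by frequency. Their objectives depend only on the gaps between visits, so a rare task can be delayed by a few slots at little cost. That step is not available for Kalman filters. To our knowledge, no approximation scheme was known for the problem of [1].

Our contributions are as follows.

1. Under Assumptions 1 and 2 below, we give a polynomial-time approximation scheme and show that period $O(N)$ suffices (Theorem 1).
2. Unless P = NP, the scheme cannot be made fully polynomial and Assumption 2 cannot be dropped (Theorem 4).

The proof cuts a near-optimal schedule into short measurement patterns and keeps each pattern rigid. Splicing through a resetting segment also appears in [5]. Here its cost must be controlled uniformly in $N$, which we achieve by resetting targets in the order of their most recent visits.

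The patterns are then packed by a random greedy hypergraph matching, in the tradition of [11–14]. Such matchings fail when many patterns share a time difference. Only boundedly many differences can be that common, so we guess them and build them into a linear program.

### 1.2 Notation and Organization

We write $A'$ for the transpose and $\preceq$ for the semidefinite order. The target index is omitted when only one target is involved. The letter $c$ denotes constants that depend only on the parameters $n,\kappa$ of Section 2. Further dependence is shown explicitly.

Section 2 states the main theorem and proves the covariance bounds. Section 3 develops the linear program, and Section 4 turns its solution into a schedule. Section 5 proves hardness, and Section 6 gives examples. Two combinatorial lemmas are proved in the Appendix.

## 2. Sensor Scheduling Problem Setup

Target $i$ obeys $x_i[t+1]=A_ix_i[t]+w_i[t]$. If it is observed in slot $t$, the sensor returns $C_ix_i[t]+v_i[t]$. The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. Define

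$$h(X)=AXA'+Q,\qquad g(X)=h(X)-AXC'(CXC'+R)^{-1}CXA'.$$

The prediction covariance satisfies $P[t+1]=g(P[t])$ if the target is observed in slot $t$, and $P[t+1]=h(P[t])$ otherwise. Both maps are monotone and concave on the semidefinite cone, and $Q\preceq g(X)\preceq h(X)$ [3,5]. Extra observations therefore never hurt, and our constructions may leave slots idle.

**Deterministic Scheduling Problem.** Over all assignments of one target to each slot, find

$$\mu_d=\inf\ \max_i\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\operatorname{Tr}P_i[t].$$

### 2.1 Assumptions and Main Result

Fix integers $n\ge1$ and $\kappa\ge2$. Put

$$W_{i,s}=h_i^s(0)=\sum_{j<s}A_i^jQ_i(A_i')^j,\qquad V_i=g_i^n(0),$$

and let $\rho_i$ be the larger of $1$ and the spectral radius of $A_i$.

**Assumption 1.** Every target has state dimension at most $n$ and satisfies $V_i\succ0$, $W_{i,n}\preceq\kappa V_i$, and $g_i^n(X)\preceq\kappa V_i$ for all $X\succeq0$.

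**Assumption 2.** $\prod_i\rho_i\le\kappa$.

**Remark 1.** Assumption 1 holds with a common $\kappa$ on every compact family of models with $(A,C)$ observable, $(A,Q^{1/2})$ controllable and $R\succ0$. Indeed, $V$ is then continuous and positive definite, and $g^n(X)$ is bounded by the error of the least-squares predictor that ignores the prior. The assumption is invariant under changes of coordinates and under $(Q_i,R_i)\mapsto(a_iQ_i,a_iR_i)$, so the targets may carry arbitrary positive weights $a_i$. It is stronger than the detectability assumed in [1].

**Remark 2.** Assumption 2 is automatic if no spectral radius exceeds one. For bounded $A_i$, it also follows from the standing hypothesis $\sum_iq_i^c<1$ of [1] on the critical observation probabilities. By [3], $q_i^c\ge1-\rho_i^{-2}$. Hence all targets but at most one satisfy $1-\rho_i^{-2}\le1/2$, and for these $\log\rho_i\le q_i^c$. This gives $\prod_i\rho_i\le e\max_i\rho_i$.

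**Theorem 1.** *Fix $n,\kappa$ and $\varepsilon>0$. For instances with rational data satisfying Assumptions 1 and 2:*

1. *A deterministic polynomial-time algorithm computes $\hat\mu$ with $\mu_d\le\hat\mu\le(1+\varepsilon)\mu_d$.*
2. *A randomized algorithm with polynomial expected running time always returns a periodic schedule of cost at most $\hat\mu$, for all initial covariances. Its period is at most $c(\varepsilon)N$.*

Time is measured in the binary length of the input, and the degree of the polynomial depends on $n,\kappa,\varepsilon$.

### 2.2 Covariance Bounds

Let $\nu$ be the least power of two with $\nu\ge n$. A *block* is an interval $[j\nu,(j+1)\nu)$, and a *burst* is a block given entirely to one target. If a burst ends in slot $k-1$, then $P[k]\preceq\kappa V\preceq\kappa W_n$, so

$$P[k+s]\preceq W_s+\kappa(W_{s+n}-W_s)\preceq\kappa W_{s+n}.\tag{1}$$

In particular,

$$P[t]\preceq\kappa W_D\ \text{ if }[t-D,t)\text{ contains a burst},\qquad h^s(\kappa W_D)\preceq\kappa W_{D+s}.\tag{2}$$

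**Lemma 1.** *Suppose $\rho^s\le b$.*

*(a) If $s\ge n$, then $W_{as}\preceq c(a,b)W_s$ for every positive integer $a$.*

*(b) For a filter started at time $0$ under any schedule, and $t\ge(n-1)s$,*

$$\operatorname{Tr}h^s(P[t])\le c(b)\Big(\operatorname{Tr}W_{ns}+\sum_{j=0}^{n-1}\operatorname{Tr}P[t-js]\Big).$$

**Proof.** If $F$ has dimension at most $n$ and spectral radius at most $b$, the Cayley–Hamilton theorem gives $F^k=\sum_{j<n}f_{kj}F^j$ with $|f_{kj}|\le c(k,b)$.

(a) Take $l=\lfloor s/n\rfloor$ and $F=A^l$. By the Cauchy–Schwarz inequality,

$$F^kW_l(F')^k\preceq\Big(\sum_jf_{kj}^2\Big)\sum_{j<n}F^jW_l(F')^j=\Big(\sum_jf_{kj}^2\Big)W_{nl}.$$

Sum over $k<2an$, and use $nl\le s$ and $as\le2anl$.

(b) Take $F=A^s$ and $u=t-(n-1)s$. Write $x[u+js]=F^jx[u]+z_j$, where $z_j$ has covariance $W_{js}$. Then

$$x[t+s]=\sum_{j<n}f_{nj}\,x[u+js]+z_n-\sum_{j<n}f_{nj}z_j.$$

Estimate each $x[u+js]$ by its Kalman prediction. The resulting estimate of $x[t+s]$ uses only observations before $t$, so its mean-square error is at least $\operatorname{Tr}h^s(P[t])$. The triangle inequality in $L^2$ gives the claim. ∎

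For a two-sided schedule $\sigma$, let $P_i^s[t]$ be the covariance at time $t$ obtained from zero at time $s$.

**Lemma 2.** *Let $\gamma>\mu_d$.*

*(a) There is a stationary random schedule $\sigma$ with $\mathbb E\operatorname{Tr}P_i^s[t]\le\gamma$ for all $i$ and $s\le t$.*

*(b) Fix a target, $a\ge1$ and an integer $r\ge1$. Let $\tilde P$ follow $\sigma$ from time $t$, and suppose $\tilde P[t]\preceq aP^{t-r}[t]$ on an event $\mathcal G$. Then, for $u\ge t$ and $\ell\ge1$,*

$$\mathbb E\,1_{\mathcal G}\operatorname{Tr}\tilde P[u]\le a\gamma,\qquad \mathbb E\,1_{\mathcal G}\sum_{u=t}^{t+\ell-1}\operatorname{Tr}\tilde P[u]\le(\ell+ar)\gamma.$$

**Proof.** (a) Take a schedule of cost less than $\gamma$, and a subsequential limit of the empirical distributions of its shifts. The matrix $P_i^{t-k}[t]$ depends on only $k$ slots and is at most the actual covariance. The cost bound therefore passes to the limit.

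(b) Compositions of $g$ and $h$ are monotone and concave. Hence on $\mathcal G$,

$$\tilde P[u]\preceq P^t[u]+a\big(P^{t-r}[u]-P^t[u]\big)\preceq aP^{t-r}[u].$$

This gives the first bound. The middle expression is always positive semidefinite. Its expected trace is $\psi(u-t)+a(\psi(u-t+r)-\psi(u-t))$, where $\psi(k)=\mathbb E\operatorname{Tr}P^0[k]\in[0,\gamma]$. Summing over $u$ telescopes the differences. ∎

Write $q_i=\Pr(\sigma_0=i)$. The *age* of $i$ at time $t$ is the least $s\ge1$ with $\sigma_{t-s}=i$. If the age is at least $r$ and $k\ge r$, then $P^{t-k}[t]\succeq W_r$. Also $P^{t-k}[t]\succeq V$ whenever $k\ge n$. In particular,

$$\gamma_0:=\max_i\operatorname{Tr}V_i\le\mu_d.$$

Given a trial cost $\gamma\ge\gamma_0$, define the *time scale* $d_i$ as the largest power of two $d\le N$ such that

$$\frac1d\sum_{s=1}^d\operatorname{Tr}W_{i,s}\le\gamma\qquad\text{and}\qquad\rho_i^d\le\kappa.\tag{3}$$

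The value $d=1$ always qualifies. From now on $\varepsilon\le1/(256\nu)$ is a power of $1/2$.

**Lemma 3.**

*(a) $\operatorname{Tr}W_s\le\gamma/(1-s/d)$ for $s<d$, and $\operatorname{Tr}W_{ad}\le c(a)\gamma$ for positive integers $a$.*

*(b) If $\gamma>\mu_d$, then $\sum_i1/d_i\le6$.*

*(c) Suppose $G=\varepsilon d\ge1/\varepsilon$, and each of $k$ consecutive intervals of length $G$ contains a burst. Then the sum of $\operatorname{Tr}P[t]$ over the last $k-1$ intervals is at most $(1+c\varepsilon)\gamma kG$.*

**Proof.** (a) The first bound follows from (3), since $W_s$ increases with $s$. For $s=\max(n,\lfloor d/2\rfloor)$ we then have $\operatorname{Tr}W_s\le\kappa\gamma$, $\rho^s\le\kappa^n$ and $d\le2s$. Apply Lemma 1(a).

(b) At $2d_i$ one of the three requirements fails. Suppose the first inequality of (3) fails. We have $\Pr(\text{age}\le s)\le sq_i$. If $q_i\le1/(2d_i)$, the age would stochastically dominate a uniform variable on $\{1,\dots,2d_i\}$, contradicting Lemma 2(a). So in every case

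$$\frac1{2d_i}\le q_i+\frac{\log\rho_i}{\log\kappa}+\frac1N.$$

Sum over $i$.

(c) Sum the first bound of (1) from the end of each burst to the end of the next. Each slot contributes at most $\operatorname{Tr}W_{2G}$. The differences telescope and add at most $\kappa n\operatorname{Tr}W_{2G}$ per burst. Finally, $\operatorname{Tr}W_{2G}\le\gamma/(1-2\varepsilon)$ by (a). ∎

## 3. Minimization of the Maximal Error by Linear Programming

Fix $\gamma\ge\gamma_0$. We reject $\gamma$ if $\sum_i1/d_i>6$, so assume that this sum is at most $6$.

### 3.1 Combinatorial Tools

If the $k_i$ are powers of two with $\sum_i1/k_i\le1$, there are pairwise disjoint residue classes modulo the $k_i$. They are found greedily in increasing order of $k_i$ [15]. We call this *dyadic assignment*.

**Lemma 4.** *For every $r\ge1$ and $\zeta>0$ there is $M$ with the following property. Given a set $\Delta$ of at most $r$ positive integers, any integer interval can be partitioned in polynomial time into cells of size at most $M$ so that at most a fraction $\zeta$ of its points are boundary points. A boundary point is one whose distance to some point of another cell belongs to $\Delta$.*

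For the next lemma, finitely many vertices are partitioned into groups. Each group independently draws a random subset of its vertices, called *available*. Vertex $v$ is available with probability $\pi_v\ge p$. An edge is a nonempty set of at most $k$ vertices from distinct groups. The edges have weights $x_e\ge0$ with $\sum_{e\ni v}x_e\le\pi_v$ for every $v$.

**Lemma 5.** *For all $k$ and $p,\zeta\in(0,1)$ there is $\delta>0$ with the following property. Suppose that, for any two distinct groups, the edges meeting both have total weight at most $\delta$. Then a randomized procedure with polynomial expected running time selects disjoint edges consisting of available vertices, and*

$$|\Pr(e\text{ is selected})-x_e|\le\zeta x_e\quad\text{for every }e.$$

### 3.2 Constants and Classes of Targets

By Lemma 1(a) there is $b_\varepsilon\ge1$, depending only on $n,\kappa,\varepsilon$, such that

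$$\kappa W_{2d/\varepsilon}\preceq b_\varepsilon W_{\varepsilon^3d}\qquad\text{whenever }\varepsilon^3d\ge n.\tag{4}$$

Choose a power of two $J\ge2b_\varepsilon/\varepsilon^2$, and set

$$K=\frac{2J}{\varepsilon^3},\quad \alpha=\frac{\varepsilon^3}{64\nu J},\quad \beta=\frac{\alpha\varepsilon}4,\quad J^*=\frac{16}\alpha,\quad \theta=140\nu\varepsilon.$$

Given a power of two $H\ge\nu$, define the following constants in order.

1. Put $m=16H$, $L=m/\alpha$ and $L_0=32\nu m$.
2. By Lemma 3(a), choose $B\ge1$, independent of the instance, with $\kappa\operatorname{Tr}W_{(2J^*+2L)d}\le B\gamma$. Put $\zeta=\varepsilon^3/(2BJ)$.
3. Put $\eta_0=1$. For each *level* $0\le j<KJ/\varepsilon^3$, let $r_j=\lceil KL/\eta_j\rceil$. Let $M_j$ be given by Lemma 4 for $(r_j,\zeta)$, and put $p_j=\zeta(m+M_jL+1)^{-M_jL}$. Let $\delta_j$ be given by Lemma 5 for $(2K+1,p_j,\zeta)$, and put $\eta_{j+1}=\min\{\eta_j,\delta_j/(2M_j^2)\}$.
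4. Choose a power of two $H^+\ge m/\beta$ so large that, at every level, $\lambda_j=M_jL/(\varepsilon^2H^+)$ satisfies
$$2K^2\lambda_j\le\zeta,\qquad 3M_jL\lambda_j\le\delta_j/2.\tag{5}$$

Start from $H=\nu$ and iterate $H\mapsto H^+$. One of the first $12/\beta$ values satisfies

$$\sum_{H<d_i\le H^+}1/d_i\le\beta/2.\tag{6}$$

Fix that value. All the constants above are then bounded in terms of $n,\kappa,\varepsilon$.

Call a target *fast* if $d_i\le m/\beta$, *medium* if $m/\beta<d_i\le H^+$, and *slow* otherwise. By (6), the number of fast targets is at most $6H+(m/\beta)(\beta/2)\le m$. Put

$$D_i=32\nu\min(d_i,m)\ \text{ for fast targets},\qquad D_i=d_i/\varepsilon,\quad \ell_i=Jd_i\ \text{ for slow targets}.$$

Every target that is not fast satisfies $\varepsilon d_i\ge L$ and $\varepsilon^3d_i\ge n$. All these lengths are powers of two, so shorter ones divide longer ones.

### 3.3 The Linear Program

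Let $T=\max(L,J^*\max_id_i)$, and split $[0,T)$ into *frames* of length $L$. The first $L_0$ slots of a frame form its *head*, the last $L_0$ its *tail*, and the others its *body*. The blocks are divided into four *lanes* by their index modulo $4$. The first $m$ blocks of lane 2 in each frame are *reserved* for Section 4. They lie in the head.

**Fast targets.** A *layout* assigns some unreserved slots of a frame to fast targets, so that each fast target $i$ has a burst in the last $D_i$ slots. Its *price* for $i$ is the sum of $\operatorname{Tr}P_i[t]$ over the frame, starting from $\kappa W_{i,D_i}$.

**Slow targets.** For each slow target $i$, split $[0,T)$ into intervals of length $\ell_i$, called its *jobs*. An *option* for a job $I$ is a set $O\subset I$ of at most $2K$ slots that contains a block within the last $D_i$ slots of $I$. Options of different jobs are regarded as distinct. The price $\operatorname{pr}(O)$ is the sum of $\operatorname{Tr}P_i[t]$ over $I$, starting from $\kappa W_{i,D_i}$ and observing at the slots of $O$.

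By (2), each layout or option ends with covariance at most $\kappa W_{i,D_i}$, and its price is at most $B\gamma$ per slot.

**Cells.** Fix a level $j$ and a set $\Delta\subset[1,T/L)$ with $|\Delta|\le r_j$. Partition the frames into cells by Lemma 4, and identify each cell $\Gamma$ with its set of slots. A *shape* of $\Gamma$ consists of:

- a layout for each frame of $\Gamma$;
- a family of disjoint nonempty sets, called *pieces*, of slots of $\Gamma$ that are neither reserved nor used by the layouts.

A cell has at most $\zeta/p_j$ shapes. Let $\operatorname{pr}_i(S)$ be the total price for $i$ of the layouts in a shape $S$.

The program $\mathrm{LP}(j,\Delta)$ has nonnegative variables $y_{\Gamma,S}$ and $x_O$. Write $x(I)$ for the total weight of the options of job $I$. The constraints are as follows.

- **(L1)** $\sum_Sy_{\Gamma,S}=1$ for each cell, and $x(I)\le1$ for each job.
- **(L2)** For each cell $\Gamma$ and nonempty $U\subset\Gamma$,
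$$\sum_{O:\,O\cap\Gamma=U}x_O\le\sum_{S:\,U\text{ is a piece of }S}y_{\Gamma,S}.$$
- **(L3)** The options meeting two given distinct cells have total weight at most $\delta_j$. So do the options of a given job that meet a given cell.
- **(L4)** For each fast target, $\sum_{\Gamma,S}\operatorname{pr}_i(S)\,y_{\Gamma,S}\le(1+c_0\varepsilon)\gamma T$.
- **(L5)** For each slow target, summing over its own options and jobs,
$$\sum_O\operatorname{pr}(O)\,x_O+2B\gamma\ell_i\sum_I(1-x(I))\le(1+c_0\varepsilon)\gamma T.$$

Here $c_0$ is a sufficiently large constant depending only on $n,\kappa$. The second term in (L5) pays for jobs that are left unserved.

**Theorem 2.** *Under Assumptions 1 and 2, if $\gamma>\mu_d$ then some $\mathrm{LP}(j,\Delta)$ is feasible.*

**Proof.** Let $\sigma$ be the random schedule of Lemma 2. We construct random shapes and options from $\sigma$ and take their probabilities as $y$ and $x$.

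*Step 1: the common differences.* For a slow target $i$ and $1\le k<\ell_i/L$, let $\omega_i(k)$ be the probability that $i$ occurs in frames $0$ and $k$ of $\sigma$ and occurs at most $K$ times in $[0,\ell_i)$. Put $\omega_i(k)=0$ for other $k$, and let $\omega=\sum_i\omega_i$. Since $\sum_k\omega_i(k)\le KLq_i$, we have $\sum_k\omega(k)\le KL$.

There is therefore a level $j$ at which the set $\Xi=\{k:\eta_{j+1}<\omega(k)\le\eta_j\}$ satisfies

$$\omega(\Xi)\le\varepsilon^3L/J.$$

Take $\Delta=\{k:\omega(k)>\eta_j\}$, so that $|\Delta|\le r_j$. Write $M,\delta,\lambda$ for the constants at this level.

Call a slow target *exceptional* if $q_id_i>\varepsilon^{-2}$ or $(\ell_i/L)\,\omega_i(\Xi)>\varepsilon$. These conditions imply $1/d_i<\varepsilon^2q_i$ and $1/d_i<J\omega_i(\Xi)/(\varepsilon L)$, respectively. Hence

$$\sum_{i\text{ exceptional}}1/d_i\le2\varepsilon^2.\tag{7}$$

*Step 2: two layouts.* Over the fast targets, $\sum_i1/\min(d_i,m)\le7$. Dyadic assignment thus gives each of them a burst in lane 0 exactly once every $D_i$ slots. Call this the *basic layout*. Under it $P_i[t]\preceq\kappa W_{2D_i}$ by (2), so its price is at most $c\gamma L$.

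The *copy layout* of a frame follows the basic layout in the head and tail, and gives the fast targets their $\sigma$-slots in the body. It also adds one burst per fast target in the head, as follows. Measure time from the start of the frame, and order the fast targets by increasing age in $\sigma$ at time $L_0$. The target of rank $r$ receives the $r$-th last lane-1 block of the head.

Consider that target and put $s=\min(r,d_i)$. Its added burst and its lane-0 bursts give $P[L_0]\preceq\kappa W_{32\nu s}$. Finite ages are distinct positive integers, so its age is at least $r$. Consequently $P^{L_0-m}[L_0]$ dominates both $W_s$ and $V\succeq W_n/\kappa$. Apply Lemma 1(a) at $\max(s,n)$, where $\rho^{\max(s,n)}\le\kappa^n$. We obtain

$$P[L_0]\preceq c\,P^{L_0-m}[L_0].$$

By Lemma 2(b), the expected cost of the body is at most $(L+cm)\gamma$. Moreover, $\mathbb E\operatorname{Tr}P[u]\le c\gamma$ for $L_0\le u\le L-L_0$.

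For $1\le s\le D_i$, apply Lemma 1(b) at $t=L-L_0$. Here $\rho^s\le\kappa^{32\nu}$, and all times $t-js$ with $j<n$ are at least $L_0$ because $L\ge(n+1)L_0$. This gives $\mathbb E\operatorname{Tr}P[t+s]\le c\gamma$. In the rest of the tail and in the head, $P\preceq\kappa W_{2D_i}$. The expected price of the copy layout is therefore at most $(L+cL_0)\gamma\le(1+c\varepsilon)\gamma L$.

*Step 3: the shapes.* For a job $I$ of a slow target $i$, put $O_I=\{t\in I:\sigma_t=i\}$. Each cell $\Gamma$ receives one of two shapes.

- With probability $\theta$, it has basic layouts, and its pieces are all its lane-3 blocks.
- With probability $1-\theta$, it has copy layouts, and its pieces are the nonempty intersections of the sets $O_I$ with the union of the bodies in $\Gamma$.

Step 2 gives (L4).

*Step 4: the options.* A job $I$ of a nonexceptional target $i$ is *good* if:

1. $i$ does not occur in the $\varepsilon^3d_i$ slots preceding $I$;
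2. $i$ occurs at most $K$ times in $I$ and the next $\ell_i$ slots together;
3. $O_I$ lies in the bodies of frames;
4. no two frames meeting $O_I$ have their distance in $\Xi$.

The first three conditions fail with probabilities at most $q_i\varepsilon^3d_i$, $2q_i\ell_i/K$ and $2q_i\ell_iL_0/L$. The second holds and the fourth fails with probability at most $(\ell_i/L)\omega_i(\Xi)$. Each of these four numbers is at most $\varepsilon$.

Draw an option for each job by the rules below. All random blocks are independent and uniform among the lane-3 blocks of the indicated interval.

- **Dense.** For an exceptional target, split $I$ into intervals of length $\varepsilon d_i$ and draw one block in each.
- **Copy.** For any other target, toss an independent coin that succeeds with probability $1-\theta$. If it succeeds and $I$ is good, take $O_I$ together with one random block in the last $D_i$ slots.
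- **Sparse.** In the remaining case, which has probability at most $\theta+4\varepsilon$, split $I$ into intervals of length $32\nu d_i$ and draw one block in each.

Each draw has at most $2K$ slots and is an option. Discard it if a random block shares a cell with another of its blocks or with one of its copied slots. Also discard it if a copied slot lies in a boundary frame. Let $x_O$ be the probability that $O$ is drawn and kept. Then (L1) holds.

*Step 5: constraint (L2).* A kept option meets a cell either in one random block or in a set $O_I\cap\Gamma$. For fixed $\sigma$, at most one job has $O_I\cap\Gamma=U$. The total weight of intersections of the second kind is thus at most $1-\theta$ times the probability that $U$ is a piece of the second shape.

By (7), the expected number of jobs that draw a given lane-3 block is at most

$$\frac{4\nu}{\varepsilon}\cdot2\varepsilon^2+6\Big(4\nu\varepsilon+\frac{\theta+4\varepsilon}8\Big)\le\frac34\theta+35\nu\varepsilon=\theta.$$

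This demand is covered by the first shape, so (L2) holds.

*Step 6: constraint (L3).* Given $\sigma$ and the coin, a job draws any particular block with probability at most $4\nu/(\varepsilon d_i)$. The expected number of its random blocks in a given cell is therefore at most $\lambda$. This bound also holds for its other blocks once one block is fixed. The expected number of its copied slots in the cell is at most $q_iML\le\lambda$. Hence the weight for a job and a cell is at most $2\lambda\le\delta$.

Now take two distinct cells. The expected number of jobs with a copied slot in a given cell is at most $ML$. By Step 5, so is the expected number of random blocks there. Options that meet at least one of the two cells in a random block, and also meet the other, thus have weight at most $3ML\lambda\le\delta/2$.

Finally, suppose a kept option has copied slots in two given frames, one from each cell, at distance $k$. Then $k\notin\Delta$ because neither frame is a boundary frame, and $k\notin\Xi$ because the job is good. By condition 2 and stationarity, such options have total weight at most $\omega(k)\le\eta_{j+1}$. Summing over pairs of frames gives at most $M^2\eta_{j+1}\le\delta/2$.

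*Step 7: constraint (L5).* By (2), (4) and Lemma 3(a), the first $D_i$ slots of any option cost at most $2b_\varepsilon\gamma D_i\le\varepsilon\gamma\ell_i$. Lemma 3(c) then bounds the price of a dense option by $(1+c\varepsilon)\gamma\ell_i$. By (2) and Lemma 3(a), a sparse option has price at most $c\gamma\ell_i$, and it is drawn with probability at most $c\varepsilon$.

For a good job starting at $t$, put $r=\varepsilon^3d_i$. Then $P^{t-r}[t]=W_r$, so the starting covariance $\kappa W_{D_i}$ is at most $b_\varepsilon P^{t-r}[t]$. By Lemma 2(b), copy options contribute at most $(\ell_i+b_\varepsilon r)\gamma\le(1+\varepsilon)\gamma\ell_i$ to the expected price.

It remains to count the discards. A draw has at most $K$ random blocks and meets at most $2K$ cells. It is therefore discarded for sharing a cell with probability at most $2K^2\lambda\le\zeta$. For a nonexceptional target, the expected number of jobs with a copied slot in a boundary frame is at most $q_i\zeta T$. The penalty in (L5) is thus at most

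$$2B\gamma\zeta T\,(1+J\varepsilon^{-2})\le2\varepsilon\gamma T.$$

This proves (L5). ∎

## 4. Scheduling Implementation

**Theorem 3.** *Under Assumptions 1 and 2, any feasible point of any $\mathrm{LP}(j,\Delta)$ can be converted, in polynomial expected time, into a periodic schedule of cost at most $(1+c\varepsilon)\gamma$ and period at most $c(\varepsilon)N$.*

**Proof.** *One round.* Each cell independently draws its shape from $y$ with probability $1-\zeta$, and uniformly with probability $\zeta$. Apply Lemma 5 as follows.

- Each job is a group with one vertex, which is always available.
- Each cell $\Gamma$ is a group with a vertex $(\Gamma,U)$ for every possible piece $U$. This vertex is available if $U$ is a piece of the drawn shape, which has probability at least $p_j$.
- Each option $O$ with $x_O>0$ is an edge of weight $(1-\zeta)x_O$. It contains its job and the vertices $(\Gamma,O\cap\Gamma)$ of the cells it meets.

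Constraints (L1)–(L3) give the hypotheses of the lemma. Each option is selected with probability between $(1-2\zeta)x_O$ and $x_O$, and each job receives at most one option. The selected options use distinct pieces of the drawn shapes. They therefore conflict neither with each other, nor with the layouts, nor with the reserved blocks.

For a fast target, let $Y_i$ be the total price of the drawn layouts. For a slow target, let $Y_i$ be the total price of its selected options plus $2B\gamma\ell_i$ for each unserved job. By (L4), (L5) and $B\zeta\le\varepsilon/2$,

$$0\le Y_i\le2B\gamma T,\qquad\mathbb EY_i\le(1+(c_0+2)\varepsilon)\gamma T.$$

*Repetition.* Concatenate $Z=\lceil2(m+6/\beta)B^2/\varepsilon^2\rceil$ independent rounds to form one period. Call a target *overpriced* if its average $Y_i$ over the rounds exceeds $(1+(c_0+3)\varepsilon)\gamma T$. By Chebyshev's inequality, this has probability at most $B^2/(Z\varepsilon^2)$.

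By the union bound and Markov's inequality, with probability at least $1/2$ no fast target is overpriced and the overpriced slow targets have $\sum_i1/d_i\le\beta$. These conditions can be checked, and we repeat the trial until they hold.

*The reserved blocks.* Give each medium target and each overpriced slow target a burst every $\varepsilon d_i$ slots. Give every other slow target a burst every $J^*d_i$ slots. Each of these periods $G$ is a multiple of $L$ and divides $T$. It corresponds to a residue class modulo $\alpha G$ in the sequence of reserved blocks. Dyadic assignment applies, because

$$\frac{3\beta/2}{\alpha\varepsilon}+\frac6{\alpha J^*}=\frac34.$$

*The cost.* Every target has a burst in each period, so the initial covariances are irrelevant. Medium and overpriced targets have cost at most $(1+c\varepsilon)\gamma$ by Lemma 3(c). Each fast target enters every frame after the first with covariance at most $\kappa W_{D_i}$, so its prices bound its actual cost.

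For any remaining slow target, the reserved bursts eventually keep $\operatorname{Tr}P_i[t]\le B\gamma$. If a job and its predecessor in the periodic schedule are both served, the job costs at most its price. Any other job costs at most $B\gamma\ell_i$, and each unserved job accounts for at most two of these. The cost per period is therefore at most the sum of $Y_i$ over the rounds.

The period is $ZT\le c(\varepsilon)N$. ∎

**Algorithm 1.**

1. Try $\gamma=(1+\varepsilon)^k\gamma_0$ for $k=0,1,2,\dots$ in turn.
2. Compute the $d_i$. If $\sum_i1/d_i\le6$, solve $\mathrm{LP}(j,\Delta)$ for all admissible $j$ and $\Delta$.
3. At the first feasible program, return $\hat\mu=(1+c\varepsilon)\gamma$ and the schedule of Theorem 3.

**Proof of Theorem 1.** By Lemma 3(b) and Theorem 2, the algorithm stops no later than the first $\gamma>\mu_d$. Hence it stops at some $\gamma\le(1+\varepsilon)\mu_d$. Theorem 3 gives $\mu_d\le\hat\mu\le(1+c\varepsilon)(1+\varepsilon)\mu_d$, and we rescale $\varepsilon$. Only the construction of the schedule uses randomness.

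Giving bursts to the targets in turn shows that $\mu_d\le\kappa\max_i\operatorname{Tr}W_{i,2\nu N}$. So $\log(\mu_d/\gamma_0)$ is polynomial in the input length, and only polynomially many values of $\gamma$ are tried. The spectral test in (3) concerns the roots of a rational polynomial of degree at most $n$ and takes polynomial time.

Since $T\le c(\varepsilon)N$, while $K$, $r_j$ and the number of shapes of a cell are bounded, there are polynomially many programs, each of polynomial size. Every price is a sum of conditional variances in a rational Gaussian model of polynomial size. Each such variance is given by a Schur complement, so it is computable in polynomial time. ∎

## 5. Limits of Approximation

We use the following theorem of Kobayashi, Lin and Swernofsky [16]. Given positive integers $a_1,\dots,a_N$ in unary with $\sum_i1/a_i=1$, it is NP-complete to decide whether some schedule contains each $i$ in every $a_i$ consecutive slots. Reducing exact periodic scheduling to an average-cost problem is an idea used in [17].

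**Theorem 4.** *Consider scalar targets satisfying Assumption 1 with $n=1$ and $\kappa=2$. Unless P = NP:*

*(a) $\mu_d$ has no fully polynomial approximation scheme, even when all $A_i=1$;*

*(b) without Assumption 2, $\mu_d$ has no polynomial-time approximation within any constant factor.*

**Proof.** We may assume $N\ge2$. Put $a=\max_ia_i$, so that $a\ge N$ and every $a_i\ge2$. For parameters $A\ge1$ and $0<\tau\le1$, take $A_i=A$, $C_i=1$ and $R_i=\tau Q_i/A^2$. Choose $Q_i$ so that $\sum_{s=1}^{a_i}W_{i,s}=a_i$.

Then $Q_i\le g_i(X)\le(1+\tau)Q_i$, so Assumption 1 holds. At age $s$ the variance lies between $W_{i,s}$ and $(1+\tau)W_{i,s}$. A yes-instance therefore has $\mu_d\le1+\tau$.

For a no-instance, take $\gamma>\mu_d$ and $\sigma$ from Lemma 2(a), whose proof does not use Assumption 2. Let $u_i$ be the probability that the age of $i$ exceeds $a_i$, and put $u=\max_iu_i$. We claim that

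$$u\ge1/(2a^4).\tag{8}$$

Let $X_i$ count the occurrences of $i$ in a window of length $a_i$. Then $a_iq_i=\mathbb EX_i\ge1-u$ for all $i$. Together with $\sum_iq_i=1$, this gives $q_i\le1/a_i+u$. Therefore

$$\Pr(X_i\ne1)\le\mathbb EX_i-1+2\Pr(X_i=0)\le2au.$$

If (8) failed, some realization would have $X_i=1$ for every $i$ and every window starting in $[0,a^2)$. On that interval each $i$ would occupy one residue class modulo $a_i$. Two such classes that intersect do so in $[0,a^2)$. The classes would thus be disjoint and form a feasible schedule, a contradiction.

(a) Take $A=1$, so that $W_{i,s}=2s/(a_i+1)$. The mean age of $i$ is at least $\sum_{s=0}^{a_i-1}(1-sq_i)+u_i$. Hence

$$(\gamma-1)\frac{a_i+1}{a_i(a_i-1)}\ge\frac1{a_i}-q_i+\frac{2u_i}{a_i(a_i-1)}.$$

Summing over $i$ and using (8) gives $3(\gamma-1)\ge a^{-6}$. With $\tau=1/(6a^6)$, the two cases are separated by an inverse polynomial relative gap.

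(b) Take $\tau=1$. Since $W_{i,a_i+1}\ge A^2W_{i,a_i}\ge A^2$, (8) gives $\mu_d\ge A^2/(2a^4)$ for a no-instance. A yes-instance has $\mu_d\le2$. Taking $A$ to be a large constant multiple of $a^2$ produces any prescribed ratio. ∎

## 6. Examples

**Example A.** Take $N$ random walks with $C_i=Q_i=1$ and $R_i=R\le1$. Round robin costs at most $(N+1)/2+R$. Under any i.i.d. schedule, some target has mean age at least $N$ and hence mean error at least $N$. The stochastic strategy thus loses a factor approaching two.

**Example B.** Take two identical targets with

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=I,\qquad R=1.$$

Each target consists of two random walks that are visible in alternate slots. Sampling with an odd period sees both, while sampling with an even period misses one forever. The sequence $1212\ldots$, which the minimal consecutiveness rule of [1] selects for equal probabilities, has infinite cost. The sequence $1122\ldots$ has finite cost. Theorem 1 covers any number of such targets, with arbitrary weights.

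## 7. Conclusion

For well-conditioned targets of bounded dimension and bounded total instability, the deterministic min–max scheduling problem can be solved to any fixed accuracy in polynomial time, with a period linear in the number of targets. The constants and the degree of the running time are very large, so this is a result about approximability and not a practical design method. We have not treated targets that are only detectable, or measurement noise that is unboundedly large relative to the process noise. It also remains open whether the degree can be made independent of $\varepsilon$.

## Appendix

### A. Proof of Lemma 4

We use ball growing [18]. Join two points when their distance belongs to $\Delta$. The resulting graph has degree at most $2r$, and its balls of radius $t$ have at most $(2t+1)^r$ points.

Pick a remaining point, and let $\mathcal B_t$ be the balls around it in the remaining graph. Take the least $t$ with $|\mathcal B_{t+1}|\le(1+\zeta/(4r))|\mathcal B_t|$. Polynomial growth bounds this $t$, and hence $|\mathcal B_t|$, in terms of $r$ and $\zeta$. Remove $\mathcal B_t$ as a cell and repeat.

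Each removal cuts at most $2r|\mathcal B_{t+1}\setminus\mathcal B_t|\le\zeta|\mathcal B_t|/2$ edges. Every boundary point is an endpoint of a cut edge, which proves the lemma. ∎

### B. Proof of Lemma 5

The procedure is a weighted form of the random greedy packing of [13,14]. Add singleton edges so that $\sum_{e\ni v}x_e=\pi_v$ for every $v$, and drop them from the output at the end. For a set $S$ of vertices, put

$$a_t(S)=\prod_{v\in S}(1-t)\pi_v.$$

For $0\le t\le1-\zeta/2$, let each edge $e$ ring according to an independent Poisson process of rate $x_e/a_t(e)$. This rate is at most $\Lambda x_e$, where $\Lambda=(p\zeta/2)^{-k}$. A vertex is *free* if it is available and lies in no edge selected so far. Select a ringing edge if all its vertices are free.

Let $f_t(S)$ be the probability that all vertices of $S$ are free at time $t$. Call $S$ *transversal* if its vertices lie in distinct groups. Let $\phi_s(t)\le1$ be the maximum of $|f_t(S)-a_t(S)|$ over transversal sets of size at most $s$. Independence of the groups gives $\phi_s(0)=0$. For such a set $S$,

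$$\dot f_t(S)=-\sum_{e\cap S\ne\emptyset}\frac{x_e}{a_t(e)}f_t(S\cup e),\qquad \dot a_t(S)=-\sum_{v\in S}\sum_{e\ni v}x_e\,a_t(S\setminus\{v\}).$$

Suppose $e$ meets $S$ in $v$ and meets no other group represented in $S$. Then $S\cup e$ is transversal, and $a_t(S\cup e)/a_t(e)=a_t(S\setminus\{v\})$. These edges have total weight at most $s$. All other edges meeting $S$ meet two of its groups, so they have total weight at most $s^2\delta$. Hence, for $t\ge t_0$,

$$\phi_s(t)\le\phi_s(t_0)+(\Lambda+s)s^2\delta+\Lambda s\int_{t_0}^t\phi_{s+k}(u)\,du.$$

Iterate this inequality $r$ times on an interval of length at most $1/(2\Lambda k)$. The remaining multiple integral is at most

$$\frac{(2k)^{-r}}{r!}\prod_{j=0}^{r-1}(s+jk)\le2^{-r}\binom{s+r-1}{r},$$

which tends to zero as $r\to\infty$. The other terms form a finite linear combination of $\delta$ and the values $\phi_{s+jk}(t_0)$. Its coefficients are bounded in terms of $r,s,k,\Lambda$.

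Thus, if $\phi_s(t_0)\to0$ for every $s$ as $\delta\to0$, uniformly over instances, the same holds uniformly on that interval. Induction over at most $\lceil2\Lambda k\rceil$ intervals gives $\sup_t\phi_k(t)\le\zeta/(2\Lambda)$ for all sufficiently small $\delta$. Finally,

$$\Pr(e\text{ is selected})=x_e\int_0^{1-\zeta/2}\frac{f_t(e)}{a_t(e)}\,dt\in[(1-\zeta)x_e,(1+\zeta)x_e].$$

The expected number of rings is at most $\Lambda$ times the number of vertices. Sampling to polynomially many bits changes the law of the outcome by an exponentially small amount. In Theorem 3 this affects only the success probability of a trial, whose result is checked. ∎
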